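\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{What Is an Anomaly Detector Worth in Networked Bandits?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked bandit, a known influence matrix ties together the preferences of $n$ users, except for $k$ anomalous users who deviate from it. We ask how much regret a learner would save if it were handed the list of anomalies in advance.

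We determine the ratio between the minimax regrets without and with the list, for every influence matrix and all large horizons $T$, up to factors polylogarithmic in $n$ and the dimension $d$. If the anomalies have size at least $\gamma$, withholding the list adds a term $\min\{\sqrt{kdT},nd/\gamma^2\}$ to the minimax rate. For fixed $\gamma>0$ the list therefore leaves the leading rate unchanged, even on networks where no amount of data can identify the anomalies. One algorithm attains the bound without knowing $k$, $\gamma$ or $T$. It audits all users twice, and uses the number of users caught only the second time to certify that those never caught do little harm. The upper bound extends to every preference model of finite pseudo-dimension.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ollaborative} bandit algorithms save exploration by letting the feedback of one user inform the recommendations made to another. In the model of Wu et al.\ \cite{wu}, the payoff vectors of the users are the columns of $\Theta W$, where $W$ is a known influence matrix. Cheng and Maghsudi \cite{cm} replace this by $\Theta W+V$, where the residual $V$ is nonzero only on a few anomalous users. They regard accurate detection of these users as a necessary step towards small regret.

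This view can be tested by comparing two learners. The \emph{informed} learner is told who the anomalies are. It treats each of them as a separate bandit with about $T/n$ rounds, at a total cost of order $kd\sqrt{T/n}$. The \emph{uninformed} learner has to suspect everybody. It may never learn the list, because different lists can produce exactly the same payoffs. The best guarantee we can extract from earlier work charges it $d\sqrt{kT}$ for the anomalies and is tuned with $k$ (see Section~\ref{sec:related}). This exceeds the informed cost by a factor $\sqrt{n/k}$. How much of this factor is real?

Our main contributions are the following.
\begin{itemize}
\item We find both minimax regrets. For every $W$ and all large $T$, up to factors polylogarithmic in $nd$,
\begin{align}
R^{\rm inf}&\approx d\sqrt{\rho T}+kd\sqrt{T/n},\label{eq:inf}\\
R^{\rm un}&\approx d\sqrt{\rho T}+kd\sqrt{T/n}+\min\{\sqrt{kdT},\,nd/\gamma^2\}.\label{eq:un}
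\end{align}
Here $\rho\in[1,\operatorname{rank}W]$ is an explicit parameter of the network, and $\gamma\ge0$ is a lower bound on the norms of the nonzero residuals.
\item We give an algorithm, TWICE (Testing WIth Capture--recapture Estimates), that attains \eqref{eq:un} for all $k$, $\gamma$ and large $T$ at once. It needs no identifiability condition, no diversity of contexts and no honest majority. Its guarantee holds for any model class of finite pseudo-dimension.
\item We exhibit networks on which every reliable detector must accuse half of the users, while TWICE has the regret rate of the informed learner.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:alg} and~\ref{sec:analysis} give the algorithm and its analysis. Section~\ref{sec:toy} works out an example and Section~\ref{sec:conc} concludes. The main proofs are in the Appendix.

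\section{Related Work}\label{sec:related}
Known user networks are exploited in \cite{gang,wu}. Reference \cite{cm} introduces the residual model and states a regret bound of order $dn\sqrt T+\sqrt{s_0T}$, up to logarithms and a burn-in term. There $s_0$ counts the nonzero entries of $V$, and the contexts are assumed diverse. We use its model but none of its theorems. Wang et al.\ \cite{locud} detect corrupted users in well-separated clusters, with diverse items and a bounded total corruption. A persistent residual instead produces corruption linear in $T$. References \cite{xb,molar} treat tasks that each differ from a common parameter in a few coordinates, again under conditions on the contexts. Reference \cite{hzyd} finds the optimal regret when users are drawn from a Gaussian population.

The closest general result is due to Foster et al.\ \cite{fgmz}. Given an online regression oracle with regret $\mathrm{Reg}$, they obtain bandit regret $\sqrt{dT\,\mathrm{Reg}}+\epsilon\sqrt d\,T$ up to logarithms, where $\epsilon$ is the root-mean-square misspecification. If the anomalies are treated as misspecification, $\epsilon$ can be of order $\sqrt{k/n}$ and the bound is linear in $T$. If they are put into the model, exponential weights over their positions gives $d\sqrt{(\operatorname{rank}W+k)T}$ for known $k$. That result allows adversarial arrivals and arm sets. For the uniform arrivals of \cite{cm} and a fixed arm set, we improve its anomaly term by a factor $\min\{\sqrt d,\sqrt{n/k}\}$ in general and by $\sqrt{n/k}$ for fixed $\gamma>0$. We also remove the need to know $k$. By contrast, adapting to an unknown model size in general contextual bandits has a polynomial price \cite{mz}.

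Several of our tools are borrowed. Gap-weighted designs come from \cite{fgmz,zflm}, and the comparison of true and estimated gaps across phases from \cite{monster,falcon}. Measuring at random precisions is the idea of precision sampling \cite{ako}. That testing can be cheaper than learning is used for model selection in \cite{fkl}, and \cite{mxj} estimates the norm of a bandit parameter by repeating random directions. Inferring unseen mass from new discoveries goes back to Good \cite{good}. Our pooled test is a minimum-distance test in the style of \cite{yatracos}, and one lower bound uses the leverage-score reweighting of \cite{cohen}.

\section{Problem Formulation}\label{sec:problem}
\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball in $\R^d$, and $\|e\|_M^2=e^\top Me$. The symbol $\tO$ hides a factor $C\log^C(2nd)$ with $C$ absolute. It never hides a dependence on $T$ or $W$.

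The users are $\mathcal U=[n]$. The known matrix $W\in\R^{n\times n}$ has nonnegative entries, and each of its columns $w_1,\dots,w_n$ sums to one. User $i$ has the unknown payoff vector
\[
\mu_i=\Theta w_i+v_i,\qquad \Theta=(\theta_1,\dots,\theta_n)\in\R^{d\times n},\qquad \|\theta_i\|,\|v_i\|\le1 .
\]
The arm set $\A\subseteq\mathbb B$ is known, compact and spans $\R^d$. In round $t$ a uniformly random user $u_t$ arrives, independently of the past. The learner plays $x_t\in\A$ and observes $\ip{x_t}{\mu_{u_t}}+\eta_t$. The noise is independent standard Gaussian. The upper bounds need only that it is centered and $1$-sub-Gaussian, and is drawn afresh from a law determined by the user and the arm. With $\Delta_i(x)=\max_{x'\in\A}\ip{x'-x}{\mu_i}\le4$, the regret is $R(T)=\E\sum_{t\le T}\Delta_{u_t}(x_t)$.

The next two assumptions define the minimax problem. The algorithm does not use them.

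\begin{assumption}[Anomalies]\label{as:anom}
The set $\tilde{\mathcal U}=\{i:v_i\ne0\}$ has at most $k$ elements, and $\|v_i\|\ge\gamma$ for $i\in\tilde{\mathcal U}$. Here $0\le k\le n$ and $0\le\gamma\le1/2$. For $\gamma=0$ we read $1/\gamma^2$ as $\infty$.
\end{assumption}

\begin{assumption}[Visibility]\label{as:vis}
$\frac14\mathbb B\subseteq\operatorname{conv}\A$. Hence $|v|_\A:=\max_{x\in\A}|\ip xv|\ge\|v\|/4$ for all $v$.
\end{assumption}

Let $R^{\rm un}=\sup_\A\inf_{\rm learner}\sup_{\Theta,V}R(T)$ under these assumptions. Let $R^{\rm inf}$ be the same quantity when the learner is given $\tilde{\mathcal U}$ before the first round. The ratio $R^{\rm un}/R^{\rm inf}$ is the worth of a perfect, free and instantaneous detector.

\begin{definition}[Network Parameter]
For $j\in[n]$, let $r_j$ be the least rank of a matrix obtained by deleting fewer than $j$ columns of $W$. Put $\rho=\rho(W)=\max_j\, jr_j/n$.
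\end{definition}

Clearly $1\le\rho\le\operatorname{rank}W$. If $W$ averages within communities of sizes $n_1\ge n_2\ge\cdots$, then $\rho=\max_l\,l(n_l+n_{l+1}+\cdots)/n$. In particular $\rho=1$ for full mixing and $\rho\approx n/4$ for isolated users.

\section{Algorithm}\label{sec:alg}
TWICE serves a group $G\subseteq\mathcal U$ of $m$ users. It is given a class $\mathcal H$ of hypotheses $h=(h_i)_{i\in G}$, with $h_i\in\R^d$. It is also given an integer $p\ge1$ that bounds the pseudo-dimension of the functions $(i,x)\mapsto\ip x{h_i}$. For the network model, $\mathcal H=\{(\Theta w_i)_{i\in G}:\Theta\in\R^{d\times n}\}$ is a vector space and we take $p=d\operatorname{rank}(w_i)_{i\in G}$. Put $\Lambda=C_0\log(2nd)$, where $C_0$ is a large absolute constant.

The algorithm runs in phases $L=d^2,2d^2,4d^2,\dots$. Let $s=d/\sqrt L\le1$, which is the accuracy a user can reach alone in $L$ visits. A phase starts with estimates $\hat\mu_i$, initially zero, and uses the estimated gaps
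\[
\hD_i(x)=\min\{4,\ \max_{x'\in\A}\ip{x'-x}{\hat\mu_i}\}.
\]
For $\tau>0$, Lemma~\ref{lem:known}(a), applied to the vectors $x/\sqrt{\tau+\hD_i(x)}$, gives a distribution $\pi_i^\tau$ on at most $d^2$ arms such that
\begin{equation}\label{eq:design}
x^\top(M_i^\tau)^{-1}x\le d(\tau+\hD_i(x))\quad\forall x\in\A,\qquad\text{where } M_i^\tau=\sum_x\frac{\pi^\tau_i(x)\,xx^\top}{\tau+\hD_i(x)} .
\end{equation}
We abbreviate $\pi_i=\pi_i^s$, $M_i=M_i^s$ and $\omega_i(x)=s+\hD_i(x)\in[s,5]$.

A phase consists of trials of increasing intensity $\xi$, starting from $\xi_0=\sqrt{p/(md)}$. A trial uses the parameters
\[
\varepsilon=\xi s,\qquad b=L\varepsilon,\qquad K=md\xi^2 .
\]
Here $b$ is, up to logarithms, the regret that the trial spends on each user. We shall often use
\begin{equation}\label{eq:ident}
Ls^2=d^2,\qquad d/b=m\varepsilon/K,\qquad K\ge p\ge1,\qquad \xi^{-2}\le nd .
\end{equation}
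There are three kinds of measurement.

\emph{Survey at tolerance $\tau$.} Play each $x\in\operatorname{supp}\pi_i^\tau$ to user $i$ exactly $\lceil L\tau\pi_i^\tau(x)/(\tau+\hD_i(x))\rceil$ times, and return the least-squares estimate $\tilde\mu_i$ from these payoffs.

\emph{Probe with budget $\beta$.} Play one arm $x$ to user $i$ exactly $\lceil\beta/\omega_i(x)\rceil$ times, and let $\bar y$ be the average payoff. The score of a hypothesis $h$ is
\begin{equation}\label{eq:score}
Z(h)=\sqrt{\beta/\omega_i(x)}\,(\ip x{h_i}-\bar y)=\sqrt{\beta/\omega_i(x)}\,\ip x{h_i-\mu_i}+\chi ,
\end{equation}
where the probe noise $\chi$ is centered and $1$-sub-Gaussian. The probe \emph{contradicts} $h$ if $Z(h)\notin(-\sqrt\Lambda,\sqrt\Lambda]$.

\emph{Audit.} Let $\mathcal Q$ be the set of numbers $2^jb/d^2$, $j=0,1,\dots$, that are at most $8\Lambda Ls$. Independently for each $i\in G$ and $\beta\in\mathcal Q$, make a Poisson$(b/\beta)$ number of probes with budget $\beta$, on arms drawn independently from $\pi_i$. Note that $|\mathcal Q|\le\Lambda$.

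An audit examines a few users deeply and most users lightly. Errors too small for any audit can still add up over many users, so we also use a pooled statistic. Call $x$ \emph{near-greedy} for $i$ if $\hD_i(x)\le80s$. For hypotheses $h,h'$, let $(\sigma_i,x_i)$ maximize $\sigma\ip x{h_i-h'_i}-\hD_i(x)/8$ over signs $\sigma$ and near-greedy arms $x$. With $P(h)$ and $\tilde\mu_i$ as in Algorithm~\ref{alg}, define
\begin{equation}\label{eq:Y}
Y(h,h')=\sum_{i\in P(h)}\Big(\sigma_i\ip{x_i}{h_i-\tilde\mu_i}-\hD_i(x_i)/16\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{One phase of TWICE}\label{alg}
\begin{algorithmic}[1]
\FOR{$\xi=\xi_0,2\xi_0,4\xi_0,\dots$ while $\xi<1$}
\STATE \textbf{Pilot:} for each $i\in G$, probe each $x\in\operatorname{supp}\pi_i$ with budget $b/d^2$.
\STATE Cut $[-\sqrt\Lambda,\sqrt\Lambda]$ into $\lceil18d\sqrt\Lambda/\xi^2\rceil$ equal intervals. Call two hypotheses equivalent if they agree on whether $Z(\cdot)>z$, for every pilot probe and every endpoint $z$. Let $\N$ contain one hypothesis from each class.
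\STATE \textbf{First audit:} let $F_1(h)$ be the users on whom the pilot or this audit contradicts $h$.
\STATE \textbf{Second audit:} let $F_2(h)$ be the users outside $F_1(h)$ on whom this audit contradicts $h$. Put $P(h)=G\setminus(F_1(h)\cup F_2(h))$.
\STATE Survey every user at tolerance $\varepsilon$, obtaining $\tilde\mu_i$.
\IF{some $h\in\N$ has $|F_1(h)|+|F_2(h)|\le\xi m$, \ $|F_2(h)|\le K$ \ and \ $\max_{h'\in\N}Y(h,h')\le\Lambda^3m\varepsilon$}
\STATE \textbf{Accept} one such $h$. The new estimate of each $i\in P(h)$ is $h_i$. Obtain the other new estimates by surveys at tolerance $s$, and go to line~\ref{l:pad}.
\ENDIF
\ENDFOR
\STATE Obtain all new estimates by surveys at tolerance $s$.
\STATE Wait until the phase has lasted at least $nL$ rounds, then replace each $\hat\mu_i$ by its new estimate.\label{l:pad}
\end{algorithmic}
\end{algorithm}

Each measuring step assigns a list of plays to every user and ends when all lists are finished. A user with nothing left to do receives an arm with $\hD_i(x)=0$. Rounds are counted over all of $\mathcal U$.

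\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Performance Guarantee}
In this subsection the vectors $\mu_i$ are arbitrary subject to $\|\mu_i\|\le2$. Fix a horizon $T$, a hypothesis $h^*\in\mathcal H$, and numbers $\alpha>0$ and $0\le\zeta\le\frac1{16}\sqrt{n/T}$. None of these is known to the algorithm. Put
\[
S=\{i\in G:|\mu_i-h_i^*|_\A>\zeta\},\qquad k=|S|,\qquad k_\alpha=|\{i\in S:|\mu_i-h^*_i|_\A<\alpha\}| .
\]
Thus $S$ is the set of exceptions to $h^*$, and $k_\alpha$ counts the faint ones.

The three lemmas below concern one trial in a phase with $L\le2T/n$, conditionally on the past. For a hypothesis $h$ we write $e_i=h_i-\mu_i$ and
\[
\kappa_i(h)=\big(d\|e_i\|_{M_i}^2-s\big)_+,\qquad \phi_i(e)=\max_{x\in\A}\big(|\ip xe|-\hD_i(x)/8\big)\ge0 .
\]
The quantity $\kappa_i$ is the error in excess of the level that user $i$ could reach alone. The quantity $\phi_i$ will control the regret of the next phase.

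\begin{lemma}[Power of an Audit]\label{lem:power}
In one audit, the number of probes of user $i$ that contradict a fixed $h$ is Poisson. Let $\lambda_i(h)$ be its mean. If $\ip x{e_i}^2/\omega_i(x)\le4\Lambda d^2/b$ for all $x\in\operatorname{supp}\pi_i$, then
\[
\lambda_i(h)\ge\frac b{16\Lambda}\Big(\|e_i\|_{M_i}^2-\frac1{Ls}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

So a user is caught at a rate proportional to the harm of not catching it. The new catches of the second audit therefore measure the harm that remains.

\begin{lemma}[Recapture]\label{lem:recap}
The event $\mathcal E$ defined in Appendix~\ref{app:recap} has probability at least $1-(2nd)^{-4}$. On $\mathcal E$, every $h\in\N$ with $|F_2(h)|\le K$ satisfies $\sum_{i\in P(h)}\kappa_i(h)\le32\Lambda^2m\varepsilon$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:recap}.\end{proof}

The lemma does not require $h$ to be correct, and its proof takes no union bound over sets of anomalies. This is why identifiability plays no role.

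\begin{lemma}[Outcome of a Trial]\label{lem:trial}
On $\mathcal E$ the following hold.
\begin{enumerate}
\item[(i)] An accepted $h$ satisfies $\sum_{i\in P(h)}\phi_i(e_i)\le2\Lambda^3m\varepsilon+2m\zeta+30ks$.
\item[(ii)] Some hypothesis is accepted if
\[
\xi\ge\xi^*:=\max\Big\{\xi_0,\ \frac km,\ \sqrt{\frac{k_\alpha}{md}},\ \frac{180\Lambda^2}{\alpha^2\sqrt L},\ \frac\zeta s\Big\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:trial}.\end{proof}

\begin{theorem}\label{thm:upper}
Simultaneously for all $T,h^*,\alpha,\zeta$ as above, the regret of TWICE on the users of $G$ is
\[
\tO\Big(\sqrt{\tfrac Tn}\big(\sqrt{mdp}+kd+\sqrt{mdk_\alpha}\big)+\frac{md}{\alpha^2}+\frac{\zeta mT}n+md^2\log(2T)\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
For $G=\mathcal U$ and $\zeta=0$, the main terms are $\sqrt{pdT}+kd\sqrt{T/n}+\inf_\alpha(\sqrt{k_\alpha dT}+nd/\alpha^2)$. The first is the usual rate for a correct model \cite{fgmz}. If $p\le nd$, the sum is always $O(d\sqrt{nT})$, the rate of independent learning, even when the model is wrong about every user. The parameter $\zeta$ shows that normal users need only follow the model approximately.
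\end{remark}

\begin{remark}[Random Arm Sets]
Suppose that finite arm sets in $\mathbb B$ are drawn i.i.d., as in \cite{cm}, from a known law. Following \cite{hanna}, let $\A$ be the set of mean features of all randomized selection rules, viewed in its span. Playing a rule is then playing an arm of $\A$ with noise of variance proxy at most $5$, and the regret is unchanged. After dividing the payoffs by $\sqrt5$, Theorem~\ref{thm:upper} applies.
\end{remark}

\subsection{The Worth of a Detector}
\begin{theorem}\label{thm:main}
Let $d\ge4$ and let $W$ be any influence matrix. There is $T_0=T_0(W,d)$ such that the following holds for all $T\ge T_0$, $0\le k\le n$ and $0\le\gamma\le1/2$. With
\[
\Phi=d\sqrt{\rho T}+kd\sqrt{T/n},\qquad \Upsilon=\min\{\sqrt{kdT},\ nd/\gamma^2\},
\]
and an absolute constant $c>0$,
\[
c\,\Phi\le R^{\rm inf}\le\tO(\Phi),\qquad c\,(\Phi+\Upsilon)\le R^{\rm un}\le\tO(\Phi+\Upsilon).
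\]
The last upper bound is attained by a learner that knows only $W$ and $\A$. Both upper bounds hold for every $T$ after adding $\tO(nd^2\log(2T))$. The bound $R^{\rm un}\ge c\Upsilon$ holds for every $T\ge4n^2d^2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Up to logarithms, the worth of a detector is $1+\Upsilon/\Phi$. For fixed $\gamma>0$ this expression tends to $1$ as $T\to\infty$. It is large only when $d\rho\ll k\ll n/d$ and, with the other parameters fixed, $\gamma=O(T^{-1/4})$. Since $\Phi\ge d\sqrt T(1+k/\sqrt n)$, it never exceeds $1+n^{1/4}/\sqrt d$. This order is reached at $\rho=1$, $k\approx\sqrt n$ and $\gamma=0$.
\end{remark}

\section{A Toy Example}\label{sec:toy}
Split the users into $n/k$ communities of size $k$. Let $W(i,j)=1/k$ within a community and $W(i,j)=0$ otherwise.

\begin{proposition}
Let $0<\gamma\le1/2$. Suppose that a learner outputs a set which contains $\tilde{\mathcal U}$ with probability at least $1/2$ on every instance satisfying Assumption~\ref{as:anom}. Then on some instance without anomalies it accuses at least $n/2$ users in expectation, whatever the arms and the horizon.
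\end{proposition}
\begin{proof}
Take any $\Theta$ with columns of norm at most $1/2$, and $V=0$. Fix a vector $v$ of norm $\gamma$ and a community. For its members, replace $(\theta_i,v_i)$ by $(\theta_i-v,v)$. No $\mu_i$ changes, so the law of the output does not change. Hence each community is accused in full with probability at least $1/2$ in the original instance too.
\end{proof}

A detection guarantee such as \cite[Lemma 2]{cm} thus needs an identifiability condition on $W$. A regret guarantee does not. Take $k=n^{2/3}$, so that $\rho$ is of order $n^{1/3}$. The table lists the coefficients of $\sqrt T$ in the regret bounds, without logarithms.

\begin{center}
\begin{tabular}{ll}
\toprule
Bound stated in \cite{cm} (diverse contexts) & $dn$\\
Independent learning & $dn^{1/2}$\\
Reduction of \cite{fgmz}, with $k$ known & $dn^{1/3}$\\
TWICE, $\gamma=0$ (optimal) & $dn^{1/6}+\sqrt d\,n^{1/3}$\\
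TWICE, fixed $\gamma>0$ (optimal) & $dn^{1/6}$\\
Best informed learner & $dn^{1/6}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}
We compared learners with and without the list of anomalies in a networked bandit. The list improves the minimax rate only when the anomalies are faint and their number lies in an intermediate range. Knowing their number or size does not improve it.

These results are statistical. TWICE enumerates up to $(2nd)^{O(p)}$ hypotheses in each trial, and we do not know a polynomial-time algorithm with the same guarantee. The lower bound $c\Phi$ needs a horizon that depends on $W$, so it does not describe the early rounds on a nearly singular network. Arm sets drawn from an unknown law are also left open.

\appendix
\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:known}
(a) (Kiefer--Wolfowitz; \cite[Theorem 21.1]{ls}.) A compact set $\mathcal X$ spanning $\R^d$ carries a distribution $\pi$ with at most $d(d+1)/2$ atoms such that $x^\top(\sum_y\pi(y)yy^\top)^{-1}x\le d$ for all $x\in\mathcal X$.

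(b) (Sauer's lemma; \cite[Chapters 3 and 11]{ab}.) A function class of pseudo-dimension at most $p$ gives at most $(Q+1)^p$ patterns of answers to $Q$ questions of the form ``is $f(a)>z$?''. The pseudo-dimension of a vector space of functions is its dimension.
\end{lemma}

By \eqref{eq:design}, Cauchy--Schwarz and the AM--GM inequality, for all $x\in\A$ and $e\in\R^d$,
\begin{equation}\label{eq:cs}
|\ip xe|\le\sqrt{d\,\omega_i(x)}\,\|e\|_{M_i}\le\omega_i(x)/16+4d\|e\|^2_{M_i},\qquad\text{so}\quad\phi_i(e)\le s+4d\|e\|^2_{M_i}.
\end{equation}

\begin{lemma}[The Net]\label{lem:net}
We have $\log|\N|\le K\Lambda/8$. If $h$ and $h'$ are equivalent and the pilot does not contradict $h$ on user $i$, then:
\begin{enumerate}
\item[(a)] $\|h_i-h'_i\|_{M_i}\le1/\sqrt b$;
\item[(b)] $|Z(h)-Z(h')|\le\sqrt\Lambda/3$ for every probe of user $i$ in the trial;
\item[(c)] $|\ip x{h_i-h'_i}|\le\varepsilon$ for every near-greedy $x$.
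\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:ident}, the number $Q$ of questions satisfies $Q+1\le21n^2d^4\sqrt\Lambda\le e^{\Lambda/8}$. Lemma~\ref{lem:known}(b) and $p\le K$ give the first claim.

In each pilot probe of $i$, the two scores lie in the same interval, whose length is at most $\xi^2/(9d)$. Hence
\[
|\ip x{h_i-h'_i}|/\sqrt{\omega_i(x)}\le\delta:=\xi^2/(9\sqrt b)\qquad\text{for }x\in\operatorname{supp}\pi_i,
\]
and so $\|h_i-h_i'\|_{M_i}\le\delta$. This gives (a). Every budget is at most $8\Lambda Ls=8\Lambda b/\xi$, and $\delta\sqrt{8\Lambda b/\xi}\le\sqrt\Lambda/3$. This gives (b). For (c), use \eqref{eq:cs} and $\sqrt{81ds}\,\delta=\xi^2s/\sqrt{\xi d}\le\varepsilon$.
\end{proof}

\begin{lemma}[Surveys]\label{lem:survey}
After a survey at tolerance $\tau$, the variable $\ip x{\tilde\mu_i-\mu_i}$ is centered and sub-Gaussian with variance proxy $d(\tau+\hD_i(x))/(L\tau)$. For $\tau=s$ we have $\E\phi_i(\tilde\mu_i-\mu_i)\le5s$.
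\end{lemma}
\begin{proof}
The Gram matrix $H$ of the survey satisfies $H\succeq L\tau M_i^\tau$, and the variance proxy is $x^\top H^{-1}x$. Now apply \eqref{eq:design}. For $\tau=s$ we get $\E\|\tilde\mu_i-\mu_i\|_{M_i}^2\le\operatorname{tr}(M_iH^{-1})\le d/(Ls)=s/d$, and \eqref{eq:cs} finishes the proof.
\end{proof}

\begin{lemma}[Length of a Phase]\label{lem:length}
Conditionally on the past, each user appears $\tO(L)$ times in expectation during phase $L$.
\end{lemma}
\begin{proof}
A phase has $O(\Lambda)$ measuring steps. A pilot or survey assigns at most $L+d^2\le2L$ plays to a user. An audit assigns a compound Poisson number $X_i$, with jumps at most $J=9\Lambda L$ and mean at most $|\mathcal Q|b/s+2d^2\le J$. Thus $\E e^{X_i/J}\le e^2$, and $\E\max_iX_i\le J(2+\log n)$.

The waiting time $g$ for a given user is geometric with $\E e^{g/(2n)}\le4$. Lists of length at most $\ell$ are therefore all finished within expected time $2n(\ell\log4+\log n)$. So the phase lasts $\tO(nL)$ rounds in expectation. Its end is a stopping time, and Wald's identity gives the claim.
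\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}
The first claim is Poisson thinning. Put $a_x=\ip x{e_i}^2/\omega_i(x)$, so that $\|e_i\|^2_{M_i}=\sum_x\pi_i(x)a_x$. Suppose that $a_x\ge1/(Ls)$. Then $b/d^2\le4\Lambda/a_x\le4\Lambda Ls$, so some $\beta\in\mathcal Q$ lies in $[4\Lambda/a_x,8\Lambda/a_x]$. By \eqref{eq:score}, a probe of $x$ with this budget contradicts $h$ whenever $|\chi|<\sqrt\Lambda$, which has probability at least $1/2$. The expected number of such probes is $\pi_i(x)b/\beta\ge\pi_i(x)ba_x/(8\Lambda)$. Sum over these arms. The remaining arms contribute at most $1/(Ls)$ to $\|e_i\|^2_{M_i}$.\qed

\subsection{Proof of Lemma~\ref{lem:recap}}\label{app:recap}
Let $h^\circ\in\N$ be the hypothesis equivalent to $h^*$. The event $\mathcal E$ is the intersection of four events.

\emph{(E1) Every probe of the trial has $|\chi|\le\sqrt\Lambda/4$.} The expected number of probes is at most $5md^2$. So (E1) fails with probability at most $10md^2e^{-\Lambda/32}$.

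\emph{(E2) Every $h\in\N$ satisfies $\sum_{i\in P(h)}\lambda_i(h)\le2|F_2(h)|+K\Lambda$.} Condition on everything before the second audit, and fix $h$. The users outside $F_1(h)$ pass this audit independently, with probabilities $e^{-\lambda_i(h)}$. Since $1-e^{-\lambda}\le2(1-e^{-\lambda/2})$,
\[
\E\exp\Big(\tfrac12\sum_{i\in P(h)}\lambda_i(h)-|F_2(h)|\Big)=\prod_{i\in G\setminus F_1(h)}\Big(e^{-\lambda_i(h)/2}+\frac{1-e^{-\lambda_i(h)}}e\Big)\le1 .
\]
By Markov's inequality, (E2) fails with probability at most $|\N|e^{-K\Lambda/2}\le e^{-\Lambda/4}$.

\emph{(E3) For all $h,h'\in\N$, with $(\sigma_i,x_i)$ as in \eqref{eq:Y},}
\[
\Big|\sum_{i\in P(h)}\sigma_i\ip{x_i}{\tilde\mu_i-\mu_i}\Big|\le\frac1{16}\sum_{i\in P(h)}\hD_i(x_i)+5\Lambda m\varepsilon .
\]
Condition on everything before the survey. By Lemma~\ref{lem:survey}, the sum on the left has variance proxy $dB/b$, where $B=\sum_{i\in P(h)}(\varepsilon+\hD_i(x_i))$. With probability at least $1-2e^{-K\Lambda/2}$, its absolute value is at most
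\[
\sqrt{K\Lambda dB/b}\le B/16+4K\Lambda d/b=B/16+4\Lambda m\varepsilon .
\]
So (E3) fails with probability at most $2|\N|^2e^{-K\Lambda/2}\le2e^{-\Lambda/4}$.

\emph{(E4) The first audit contradicts $h^\circ$ on every user with $\lambda_i(h^\circ)\ge\Lambda$.} Given the pilot, this fails with probability at most $me^{-\Lambda}$.

For large $C_0$ the four failure probabilities sum to at most $(2nd)^{-4}$. On (E1), if the pilot does not contradict $h$ on $i$, then \eqref{eq:score} gives $\ip x{e_i}^2/\omega_i(x)\le4\Lambda d^2/b$ on $\operatorname{supp}\pi_i$. Lemma~\ref{lem:power} then applies. As $d/(Ls)\le s$, it gives $\kappa_i(h)\le16\Lambda(d/b)\lambda_i(h)$ for $i\in P(h)$. If $|F_2(h)|\le K$, then (E2) and \eqref{eq:ident} yield
\[
\sum_{i\in P(h)}\kappa_i(h)\le16\Lambda\frac{m\varepsilon}K(2K+K\Lambda)\le32\Lambda^2m\varepsilon .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:trial}}\label{app:trial}
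We start with two observations. First, \eqref{eq:cs} gives, for every $h$, $i$ and $x$,
\begin{equation}\label{eq:kappa}
|\ip x{e_i}|\le\hD_i(x)/16+5s+4\kappa_i(h).
\end{equation}
For near-greedy $x$ the right side is at most $10s+4\kappa_i(h)$.

Second, let $i\notin S$. In any probe of $i$, the first term of \eqref{eq:score} for $h^*$ is at most $\sqrt{8\Lambda L}\,\zeta\le\sqrt\Lambda/4$ in absolute value, because $L\le2T/n$. By (E1), $|Z(h^*)|\le\sqrt\Lambda/2$. So Lemma~\ref{lem:net} applies to $h^*$ and $h^\circ$, and its parts (b) and (c) give
\begin{equation}\label{eq:normal}
i\in P(h^\circ)\quad\text{and}\quad|\ip x{h_i^\circ-\mu_i}|\le\varepsilon+\zeta\ \text{ for all near-greedy }x\qquad(i\notin S).
\end{equation}

\emph{Part (i).} Let $h$ be accepted and write $\kappa_i=\kappa_i(h)$. Let $\phi_i^0\ge0$ be the maximum defining $\phi_i(e_i)$, restricted to near-greedy arms. On the other arms the maximand is at most $4\kappa_i$ by \eqref{eq:kappa}. Hence $\phi_i(e_i)\le\phi_i^0+4\kappa_i$.

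Take $(\sigma_i,x_i)$ for the pair $(h,h^\circ)$, and put $g_i=\sigma_i\ip{x_i}{e_i}-\hD_i(x_i)/8$. For $i\notin S$, the choice of $(\sigma_i,x_i)$ and \eqref{eq:normal} give $\phi_i^0\le g_i+2(\varepsilon+\zeta)$. For $i\in S$, \eqref{eq:kappa} gives $\phi_i^0\le10s+4\kappa_i$ and $g_i\ge-20s-4\kappa_i$, so $\phi_i^0\le g_i+30s+8\kappa_i$. By (E3), $\sum_{i\in P(h)}g_i\le Y(h,h^\circ)+5\Lambda m\varepsilon$. The acceptance conditions and Lemma~\ref{lem:recap} now give
\[
\sum_{i\in P(h)}\phi_i(e_i)\le(\Lambda^3+5\Lambda+2+384\Lambda^2)m\varepsilon+2m\zeta+30ks .
\]
This implies (i) for large $C_0$.

\emph{Part (ii).} We show that $h^\circ$ meets the three conditions. By \eqref{eq:normal}, $|F_1(h^\circ)|+|F_2(h^\circ)|\le k\le\xi m$.

Next, let $|\mu_i-h_i^*|_\A\ge\alpha$, and suppose that the pilot does not contradict $h^\circ$ on $i$. Since $b=\xi d\sqrt L\ge180\Lambda^2d/\alpha^2$, inequality \eqref{eq:cs} gives
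\[
\|h_i^*-\mu_i\|_{M_i}\ge\alpha/\sqrt{5d}\ge6\Lambda/\sqrt b .
\]
By Lemma~\ref{lem:net}(a), $\|h^\circ_i-\mu_i\|_{M_i}\ge5\Lambda/\sqrt b$. Lemma~\ref{lem:power} applies by (E1), and $Ls\ge b$, so $\lambda_i(h^\circ)\ge(25\Lambda^2-1)/(16\Lambda)\ge\Lambda$. By (E4), $i\in F_1(h^\circ)$. Thus only faint exceptions can lie in $F_2(h^\circ)$, and $|F_2(h^\circ)|\le k_\alpha\le K$.

Finally, (E3), \eqref{eq:kappa}, \eqref{eq:normal} and Lemma~\ref{lem:recap} give, for every $h'\in\N$,
\[
Y(h^\circ,h')\le m(\varepsilon+\zeta)+10ks+128\Lambda^2m\varepsilon+5\Lambda m\varepsilon\le\Lambda^3m\varepsilon,
\]
because $\zeta\le\varepsilon$ and $ks\le m\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
If $T\le nd^2$, the regret on $G$ is at most $4md^2$. Otherwise every phase that starts by round $T$ has $L\le2T/n$. Gaps are nonnegative, so it suffices to bound the regret of all phases with $L\le2T/n$, each run to completion. Put $B_L=mLs\min\{1,\xi^*\}$.

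\emph{Intensity.} Let $\Xi$ be the intensity of the accepting trial, or $1$ if there is none. The first term of the doubling sequence that reaches $\xi^*$ is at most $2\xi^*$. Lemma~\ref{lem:trial}(ii) therefore gives $\E\Xi\le2\xi^*+(2nd)^{-4}$, and hence $\E\Xi\le3\min\{1,\xi^*\}$. There are at most $\Lambda$ trials, and their intensities sum to at most $2\Xi$. At most $\Xi m$ users take the final survey.

\emph{Cost of measuring.} The sum of $\hD_i$ over the plays of a probe is at most $\beta+4$. Over a survey it is at most $L\tau+4d^2$. Over a trial it is thus $\tO(b+d^2)$ per user in expectation. Consequently the expected sum of the estimated gaps over the whole phase is $\tO(B_L+md^2)$.

\emph{Quality of the new estimates.} For any $h\in\N$ and $i\in P(h)$, the pilot and \eqref{eq:cs} give, even outside $\mathcal E$,
\[
\phi_i(e_i)\le s+\frac{8d^3}b\Big(\Lambda+\sum_x\pi_i(x)\chi_{i,x}^2\Big),
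\]
where the $\chi_{i,x}$ are the pilot noises. By \eqref{eq:ident}, the right side has $L^2$-norm $O(\Lambda nd^2\varepsilon)$. By Cauchy--Schwarz, the complement of $\mathcal E$ contributes $O(\Lambda m\varepsilon)$ per trial to the expected sum of the $\phi_i$. On $\mathcal E$ we use Lemma~\ref{lem:trial}(i), and for the final survey Lemma~\ref{lem:survey}. Both $ks$ and $m\zeta$ are at most $B_L/L$. Summing over the trials, we obtain
\begin{equation}\label{eq:new}
\E\sum_{i\in G}\phi_i(\hat\mu_i^{\rm new}-\mu_i)=\tO(B_L/L).
\end{equation}

\emph{Passing between phases.} Let $\psi_i=\max_x(|\ip x{\hat\mu_i-\mu_i}|-\Delta_i(x)/4)\ge0$. Comparing $x$ with the best arm for $\hat\mu_i$, and then with the best arm for $\mu_i$, gives
\begin{equation}\label{eq:gaps}
\hD_i(x)\le\tfrac54\Delta_i(x)+2\psi_i,\qquad\Delta_i(x)\le\tfrac43\hD_i(x)+\tfrac83\psi_i .
\end{equation}
The cap in the definition of $\hD_i$ is harmless because $\Delta_i\le4$. The first inequality implies $\psi_i^{\rm new}\le\phi_i(\hat\mu_i^{\rm new}-\mu_i)+\psi_i/4$.

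Let $\Psi_L=\E\sum_i\psi_i$ at the start of phase $L$. Then $\Psi_{d^2}\le2m$, and \eqref{eq:new} gives $2L\Psi_{2L}\le\frac12L\Psi_L+\tO(B_L)$. Therefore $\sum_LL\Psi_L\le4md^2+\tO(\sum_LB_L)$. By the second inequality in \eqref{eq:gaps} and Lemma~\ref{lem:length}, the regret of phase $L$ is $\tO(B_L+md^2+L\Psi_L)$. The total regret is thus $\tO(\sum_LB_L+md^2\log(2T))$.

\emph{Summation.} By the definition of $\xi^*$,
\[
B_L\le\sqrt L\big(\sqrt{mdp}+kd+\sqrt{mdk_\alpha}\big)+mL\zeta+180\Lambda^2\,md\min\{\alpha^{-2},\sqrt L\}.
\]
The first two terms form geometric series. To sum $md\min\{\alpha^{-2},\sqrt L\}$, split the phases into three ranges. Those with $\sqrt L\le\alpha^{-2}$ contribute $O(md/\alpha^2)$. Those with $\sqrt L\ge md/\alpha^2$ contribute at most $\sum_L\sqrt L=O(\sqrt{T/n})$. The $O(\log(2md))$ remaining phases contribute at most $md/\alpha^2$ each.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
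We prove the upper bounds, then $R^{\rm inf}\ge c\Phi$, and then $R^{\rm un}\ge c\Upsilon$. This suffices, after adjusting $c$, because $R^{\rm un}\ge R^{\rm inf}$. Throughout, $N=T/n$.

\subsubsection{Upper bounds}
Let $J=\lfloor\log_2n\rfloor$. For $0\le l\le J$, choose a set $X_l$ of fewer than $2^l$ users whose deletion leaves rank $r_{2^l}$. Thus $X_0=\emptyset$. Put $X_{J+1}=\mathcal U$. Assign user $i$ to the group $G_l$, where $l$ is the largest index with $i\notin X_l$. Then $G_l\subseteq X_{l+1}\setminus X_l$, so
\[
|G_l|\operatorname{rank}(w_i)_{i\in G_l}\le2^{l+1}r_{2^l}\le2n\rho .
\]
Run TWICE on each nonempty group, and apply Theorem~\ref{thm:upper} with $h^*_i=\Theta w_i$ and $\zeta=0$. In each group, $\sqrt{Nmdp}\le d\sqrt{2\rho T}$. Letting $\alpha\to\infty$ gives the option $\sqrt{kdT}$ in $\Upsilon$. Taking $\alpha=\gamma/4$ gives $k_\alpha=0$ by Assumption~\ref{as:vis}, and hence the option $nd/\gamma^2$.

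The informed learner removes the anomalies from the groups. It makes each of them a group of its own, with $\mathcal H=\R^d$ and $p=d$. No group then has exceptions, and the total is $\tO(\Phi+nd^2\log(2T))$. For large $T$ the additive term is at most $d\sqrt T\le\Phi$.

\subsubsection{Lower bound for the informed learner}
Write $\R^d=\R^2\times\R\times\R^q$ with $q=d-3\ge d/4$, and let $\tilde x$ denote the last block of $x$. Choose $a\in[0,1]^n$ so that the numbers $\tau_i=\ip a{w_i}$ differ whenever the columns $w_i$ differ.

Suppose we are given vectors $f_i\in\R^n$ and weights $D_i\in(0,1]$, with $D_i=D_j$ whenever $w_i=w_j$. Suppose also that the vectors $z_i=D_if_i$ satisfy $\sum_iz_iz_i^\top\preceq I$. Define the \emph{patch} of user $i$ and the common arm set by
\[
\A_i=\Big\{\Big(\frac{(1,\tau_i)}{\sqrt{2(1+\tau_i^2)}},\ 0,\ \frac{D_i\sigma}{\sqrt{2q}}\Big):\sigma\in\{\pm1\}^q\Big\},\qquad\A=\tfrac14\mathbb B\cup\bigcup_i\A_i .
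\]
Let $\Gamma\in\R^{q\times n}$ have independent standard Gaussian entries, let $\delta^2=q/(4N)$, and put
\[
\mu_i=\big(\tfrac12(1,\tau_i),\ \nu_i,\ \delta\Gamma f_i\big),\qquad\nu_i\in\{0,\tfrac12\}.
\]
The first block arises from giving $\theta_j$ the first block $\frac12(1,a_j)$. We use two versions.
\begin{itemize}
\item[(A)] All $\nu_i=0$, and $f_i=Hw_i$ for a fixed matrix $H$. The last block of $\Theta$ is $\delta\Gamma H$, and $V=0$.
\item[(B)] All $D_i=1$. For $i\le k$, $f_i$ is the $i$-th unit vector and $\nu_i=\frac12$. For $i>k$ both vanish. The last two blocks of $\mu_i$ form $v_i$.
\end{itemize}
In both versions $\tilde{\mathcal U}$ does not depend on $\Gamma$. We claim that, for large $T$, every informed learner has worst-case regret
\begin{equation}\label{eq:lbz}
R\ge\frac q{10}\sqrt N\sum_i\|z_i\| .
\end{equation}
In proving this, asymptotic notation refers to $T\to\infty$ with everything else fixed.

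When $\Gamma=0$, the arms of $\A_i$ pay user $i$ at least $1/(2\sqrt2)$. The ball pays at most $1/4$, and every different patch pays strictly less than $\A_i$ by Cauchy--Schwarz. Hence there are $g,\epsilon_0>0$, independent of $T$, with the following property. On the event $\mathcal G=\{\|\delta\Gamma\|_F\le\epsilon_0\}$, the instance is admissible, and for each user $i$ every arm outside $\A_i$ is worse than every arm in $\A_i$ by at least $g$. The complement of $\mathcal G$ has probability $e^{-\Omega(T)}$.

Run the learner under the untruncated Gaussian prior. We may assume $R\le qn\sqrt N$, since otherwise \eqref{eq:lbz} holds. The expected number of rounds with $x_t\notin\A_{u_t}$ is then $O(\sqrt T)$.

Before round $t$, the posterior of $\operatorname{vec}\Gamma$ is Gaussian with covariance $(I+J_t)^{-1}$, where $J_t=\delta^2\sum_{t'<t}f_{u_{t'}}f_{u_{t'}}^\top\otimes\tilde x_{t'}\tilde x_{t'}^\top$. Let $\hat\Gamma_t$ be the posterior mean. The second moment matrix of $\operatorname{vec}\hat\Gamma_t$ is $I-\E(I+J_t)^{-1}\preceq\E J_t$. An arm of $\A_i$ has $\|\tilde x\|^2=D_i^2/2$. Therefore, for all $z\in\R^n$ and large $T$,
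\[
\E\|\hat\Gamma_tz\|^2\le\delta^2\,\E\sum_{t'\le T}\|\tilde x_{t'}\|^2\ip{f_{u_{t'}}}z^2\le\delta^2\Big(\frac N2\sum_i\ip{z_i}z^2+O(\sqrt T)\|z\|^2\Big)\le\frac q4\|z\|^2 .
\]
Let $x'_t=x_t$ if $x_t\in\A_{u_t}$, and let $x_t'$ be a fixed arm of $\A_{u_t}$ otherwise. On $\mathcal G$, the regret of round $t$ is at least the shortfall of $x_t'$ within $\A_{u_t}$. Given $u_t=i$, the expected shortfall is at least
\[
\frac\delta{\sqrt{2q}}\E\|\Gamma z_i\|_1-\frac\delta{\sqrt2}\E\|\hat\Gamma_tz_i\|\ge\frac{\delta\sqrt q}{\sqrt2}\Big(\sqrt{\frac2\pi}-\frac12\Big)\|z_i\|\ge\frac{0.105\,q}{\sqrt N}\|z_i\| .
\]
The complement of $\mathcal G$ contributes $o(1)$ to the total shortfall. Summing over $t$ proves \eqref{eq:lbz}.

Version (B) now gives $R^{\rm inf}\ge kd\sqrt N/40$. For version (A), choose $j$ with $jr_j=n\rho$ and put $r=r_j$. Let $\lambda>0$ be the least value of the $r$-th largest eigenvalue of $\sum_{i\notin X}w_iw_i^\top$ over all sets $X$ with $|X|<j$. By Brouwer's theorem there is $y\in[0,1]^n$ with
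\[
y_i=\min\Big\{1,\ \frac{r/j}{w_i^\top(\lambda I+C)^{-1}w_i}\Big\}\quad\text{for all }i,\qquad\text{where }C=\sum_ly_lw_lw_l^\top .
\]
Take $D_i=\sqrt{y_i}$ and $H=(\lambda I+C)^{-1/2}$. Equal columns receive equal weights, and $\sum_iz_iz_i^\top=HCH\preceq I$. Moreover $\|z_i\|^2\le r/j$, with equality when $y_i<1$.

If at least $j$ users have $y_i<1$, then $\sum_i\|z_i\|^2\ge r$. Otherwise $C$ has $r$ eigenvalues that are at least $\lambda$, and $\sum_i\|z_i\|^2=\operatorname{tr}(HCH)\ge r/2$. In both cases $\sum_i\|z_i\|\ge\frac12\sqrt{jr}=\frac12\sqrt{n\rho}$. Hence $R^{\rm inf}\ge d\sqrt{\rho T}/80$.

\subsubsection{Lower bound for the uninformed learner}
Let $k\ge1$ and $T\ge4n^2d^2$. Now put $q=\lfloor(d-1)/2\rfloor\ge d/4$, $\ell=\lfloor n/k\rfloor$ and $\Delta=\sqrt{\ell q/N}$, so that $q\Delta^2\le1/16$. Take orthonormal vectors $e_0,f_1,\dots,f_q,g_1,\dots,g_q$ in $\R^d$. The arm set consists of $\frac14\mathbb B$, the arm $a_0=e_0/\sqrt2$, and the arms $a_j=(e_0+f_j)/\sqrt2$ for $j\in[q]$.

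Every column of $\Theta$, and hence of $\Theta W$, equals $\frac12e_0-\Delta\sum_jf_j$. An anomaly of type $j$ has residual $2\Delta f_j+\gamma g_j$, whose norm lies in $[\gamma,1]$. For a normal user, $a_0$ is optimal, each other $a_j$ has gap $\Delta/\sqrt2$, and each arm of the ball has gap at least $1/10$. For an anomaly of type $j$, every arm except $a_j$ has gap at least $\Delta/\sqrt2$.

Fix $k$ disjoint blocks of $\ell$ users. Independently, each block is clean with probability $1/2$. Otherwise it contains one anomaly, whose position $i$ and type $j$ are uniform. Fix a block and condition on the others. Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the corresponding laws of the history, and let $R_0$ be the regret on this block under $\mathbb P_0$. Put $B=\min\{N\Delta,\ell q/\gamma^2\}$, and note that $N\Delta=\ell q/\Delta$.

Suppose that $R_0\le B/100$. Let $n_{ij}$ count the plays of $a_j$ to user $i$. Under $\mathbb P_0$ we have $\sum_{i,j}\E n_{ij}\le\sqrt2R_0/\Delta$, and the block receives at most $10R_0$ plays from the ball in expectation. The $q$ possible residuals are orthogonal, so the chain rule gives
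\[
\sum_{i,j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\Delta^2\cdot\frac{\sqrt2R_0}\Delta+\frac{4\Delta^2+\gamma^2}{32}\cdot10R_0\le(2\Delta+\gamma^2)R_0\le0.03\,\ell q .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Let $E_{ij}$ be the event that user $i$ appears at least $N/2$ times and $n_{ij}\le N/4$. By Chebyshev's and Markov's inequalities, the average of $\mathbb P_0(E_{ij}^c)$ is at most $4/N+4\sqrt2R_0/(N\Delta)\le1/8$. The average of $\mathbb P_{ij}(E_{ij})$ is therefore at least $3/4$. On $E_{ij}$ the anomaly loses at least $N\Delta/(4\sqrt2)$. So the average regret on the block under the laws $\mathbb P_{ij}$ is at least $B/8$.

Whether or not $R_0\le B/100$, the Bayes regret on the block is thus at least $B/200$. Summing over the blocks and using $k\ell\ge n/2$, we get
\[
R^{\rm un}\ge\frac{kB}{200}\ge\frac1{200}\min\Big\{\sqrt{\frac{kdT}8},\ \frac{nd}{8\gamma^2}\Big\}.
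\]
This completes the proof.\qed

\end{document}
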